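# Black-box Marginal MAP Needs Nearly Linearly Many Replicates, Even with Exact Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal MAP can be bounded by the partition function of a model that holds $K$ replicates of the marginalized variables. With $m$ binary MAX variables, a constant-factor bound obtained this way takes $K$ proportional to $m$. We ask whether another use of a summation solver could manage with far fewer. We let a randomized, adaptive algorithm obtain *exact* partition functions of arbitrary signed models built from black-box copies of the input. Suppose that the answers have total length polynomial in $m$, and that the number $n$ of binary SUM variables is at least a large constant times $\log m$. We prove that a constant-factor approximation then needs a model with $\Omega(m/\log m)$ copies. If polynomially many copies are allowed, it needs a model with $\Omega(mn/\log m)$ variables. Both bounds are unconditional and within a logarithmic factor of optimal. When all copies share one MAP assignment, we remove the logarithm from the first bound and find its leading constant in the limit of large approximation factors. The main tool is an inequality for products of complex measures that loses nothing with the number of MAP assignments.

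## 1 INTRODUCTION

Marginal MAP (MMAP) asks for the best assignment to some variables of a graphical model after the others have been summed out. Its decision version is $\mathrm{NP}^{\mathrm{PP}}$-complete [Park, 2002]. Solvers for pure summation and pure maximization are much more mature, so a recurring strategy is to rewrite the mixed task as a pure one.

The general-purpose rewritings that come with guarantees rely on replication. Doucet *et al.* [2002] introduced an augmented model with $K$ copies of the SUM variables. Lou *et al.* [2018] bound its partition function by search and importance sampling, and convert the result into bounds on the MMAP optimum. Before pruning, the conversion loses a factor $2^{m/K}$ when there are $m$ binary MAX variables. The hashing-based methods of Xue *et al.* [2016] and Fremont *et al.* [2017] likewise use a number of replicates linear in $m$ to reach a constant factor. In each case a problem on $m+n$ variables becomes one on order $mn$ variables. This is costly enough that Lou *et al.* run their experiments with $K=5$ and $K=10$, and Xue *et al.* develop several variants to lower $K$.

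Is this blow-up an accident of these constructions? There is reason to hope so when the pure problem is solved exactly, as in variable elimination or knowledge compilation. Exact answers can be subtracted from one another without loss, and their low-order digits carry information that no estimate provides. Later queries can depend on those digits, and can couple many different MAP assignments.

Existing lower bounds do not exclude such methods. The closest ones concern Merlin–Arthur games [Babai, 1985], which correspond to a gap version of MMAP. Diehl [2007] proved that quadratic overhead is necessary for black-box simulation by an Arthur–Merlin game, and Mantri [2026] gives lower bounds of this kind for many rounds. Watson [2020] proved that it is necessary for simulation in PP, that is, by one threshold test on one count. Vereshchagin [2022] bounds the randomness that these simulations use. None of these results allows a sequence of exact counts. For a single copy, exact queries are linear sketches, and lower bounds follow from Bar-Yossef *et al.* [2004]. Shorvon *et al.* [2026] study certification of MAP solutions from samples and pointwise evaluations, a different form of access.

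Multiparty communication complexity offers a partial route. A query with $K$ copies is a polynomial of degree $K$, which $K+1$ players can evaluate when each sees all inputs but their own [Håstad and Goldmann, 1991]. The set disjointness bound of Sherstov [2014] therefore applies to approximation within a factor $1+1/K$. The same embedding fails for a constant factor, because some player sees almost all of the sum being estimated.

**Our Contributions.** We determine the cost of black-box reductions from approximate MMAP to exact summation, up to a logarithmic factor. In this summary the answers have total length polynomial in $m$, and $n\ge C\log m$ for a sufficiently large constant $C$.

1) Any fixed approximation factor requires $\Omega(m/\log m)$ copies, and a factor $1+1/\log m$ requires $\Omega(m)$ (Theorem 1 and Corollary 1). For $n\ge m$ and $K\le m/10$, the loss $2^{m/K}$ of the augmented model cannot be improved beyond $2^{\Omega(m/(K\log m))}$.

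2) If polynomially many copies are allowed, any fixed factor requires a query with $\Omega(mn/\log m)$ variables (Theorem 2).

3) If all copies share one MAP assignment, the number needed for a fixed factor $\alpha\ge2$ is $\Theta(m/\log\alpha)$, and the leading constant tends to $1/2$ as $\alpha$ grows (Theorems 3 and 4). The upper bound uses signed weights. For $\alpha=1+\varepsilon$ it needs $O(m/\sqrt\varepsilon)$ replicates, where the augmented model needs order $m/\varepsilon$.

We use the repeated Cauchy–Schwarz method of Babai *et al.* [1992]. We also use the idea of approximating an acceptance probability by a polynomial and bounding its slope [Nisan and Szegedy, 1994; Razborov, 2003; Sherstov, 2014]. The new ingredients are an inequality for complex measures (Lemma 3) and a way to iterate it through many levels of marginal value.

## 2 BACKGROUND

Let $x$ range over the $M=2^m$ assignments of the MAX variables, and $y$ over the $N=2^n$ assignments of the SUM variables. A model is a nonnegative function $f(x,y)$, with marginals and optimum

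$$v(x)=\sum_y f(x,y),\qquad v^\star=\max_x v(x).$$

We work with $f\in\{0,1\}^{M\times N}$, so our lower bounds also hold for weighted models. We view $f$ as a table with rows $f_x$, and call $v(x)$ the *weight* of row $x$. Theorem 1 does not need $N$ to be a power of two. Logarithms are to base 2, and $\mathrm e(u)=\exp(2\pi i u)$.

For $\alpha>1$, the **$\alpha$-gap problem** supplies a positive integer $\tau$. An algorithm must accept if $v^\star\ge\alpha\tau$ and reject if $v^\star\le\tau$, in each case with probability at least $2/3$. Any method that returns upper and lower bounds on $v^\star$ with ratio less than $\alpha$ solves this problem.

### 2.1 THE AUGMENTED MODEL

With $K$ replicates, the augmented model has partition function

$$Z_{\rm aug}=\sum_{x,y^1,\dots,y^K}\ \prod_{k=1}^K f(x,y^k)=\sum_x v(x)^K .$$

Hence [Lou *et al.*, 2018]

$$(Z_{\rm aug}/M)^{1/K}\le v^\star\le Z_{\rm aug}^{1/K}. \tag{1}$$

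A single exact sum thus solves the $\alpha$-gap problem once $K>m/\log\alpha$.

### 2.2 SUMMATION QUERIES

**Definition 1 (summation query).** *A summation query consists of a finite set $\Omega$ of configurations and a rule for each $a\in\Omega$. The rule reads distinct entries of $f$, possibly adaptively, and outputs an integer $g_a(f)$ of either sign. The answer is $\sum_a g_a(f)$. The query has $K$ **copies** if each rule reads at most $K$ entries. It has $V$ **variables** if $|\Omega|\le2^V$. It is **shared** if each rule reads only from one row, determined by $a$.*

**Example.** The augmented model is a shared query with $K$ copies and $m+Kn$ variables. It remains shared if we restrict $x$ to a subset, or add arbitrary factors over $(x,y^1,\dots,y^K)$. A sum $\sum_{x,x'}c(x,x')v(x)v(x')$ with integer coefficients has two copies and is in general not shared. Rational weights can be scaled to integers.

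An algorithm sees $f$ only through such queries. It may be randomized and adaptive, and its computation is unlimited. The *cost* of a query is the number of bits needed to index its possible answers, and is at least 1. An algorithm has **budget** $B$ if the costs along every run sum to at most $B$. For fixed random coins, it then has at most $2^B$ different runs.

Polynomially many queries, with polynomially many variables and weights of polynomial length, give a polynomial budget. For models of this size, self-reduction also implements SAT calls, MAP calls and sampling by summation queries with the same $K$ and $V$. The definition excludes methods that inspect the internal factorization of $f$, such as mini-bucket heuristics.

### 2.3 FROM ALGORITHMS TO POLYNOMIALS

A rule that reads $K$ entries is a decision tree of depth $K$. So the answer to a query is an integer polynomial of degree at most $K$ in the entries of $f$.

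Fix an algorithm and a threshold $\tau$. For any function $\lambda:\{0,1\}^N\to\mathbb C$, define

$$A(\lambda)=\sum_f \Pr[\text{the algorithm accepts } f]\ \prod_x\lambda(f_x).$$

When $\lambda$ is a probability distribution, this is the acceptance probability on a table with independent rows.

**Lemma 1.** *If the algorithm has budget $B$ and uses $K$ copies, then*

$$|A(\lambda)|\le 2^B\sup_P\Big|\sum_f \mathrm e(P(f))\prod_x\lambda(f_x)\Big|,$$

*where $P$ ranges over real polynomials of degree at most $K$. If all queries are shared, $P$ can be restricted to the form $\sum_xP_x(f_x)$.*

*Proof.* Fix the coins, and consider a run with queries $Z_1,\dots,Z_T$ and answers $b_1,\dots,b_T$. The indicator of the tables that produce this run is

$$\int_{[0,1]^T}\mathrm e\Big(\sum_t\theta_t\,(Z_t(f)-b_t)\Big)\,d\theta .$$

Sum over the at most $2^B$ accepting runs, and average over the coins. ∎

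We need Markov's inequality for polynomials [Cheney, 1966]: if $p$ has degree $d$ and $|p|\le1$ on an interval of length $\ell$, then $|p'|\le2d^2/\ell$ on that interval.

**Lemma 2.** *Let $B\ge1$ be an integer. Let $F$ be a polynomial with $|F(s)|\le2^B$ for complex $|s|\le r$, and $0\le F(s)\le1$ for $s\in[0,r]$. Then for $0\le t\le r/2$,*

$$|F(t)-F(0)|\le5(B+1)^2\,t/r .$$

*Proof.* Rescale so that $r=1$. By Cauchy's estimate, every coefficient of $F$ has modulus at most $2^B$. Let $p$ be the truncation of $F$ at degree $d=B+1$. On $[0,1/2]$,

$$|F-p|\le\sum_{k>d}2^{B-k}=\tfrac12,\qquad |F'-p'|\le\sum_{k>d}k\,2^{B-k+1}=d+2 .$$

Thus $|p-\frac12|\le1$ there, and Markov's inequality gives $|p'|\le4d^2$. It follows that $|F'|\le4d^2+d+2\le5d^2$. ∎

## 3 OUR LOWER BOUND

We start from tables whose rows are all light, and introduce heavier rows one level at a time. Each new level is rarer than the one before, and is hidden among the existing levels.

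The difficulty is that one level may contain exponentially many rows. We therefore need an estimate that does not deteriorate with the number of rows.

### 3.1 AN INEQUALITY FOR COMPLEX MEASURES

For $\kappa:\{0,1\}^q\to\mathbb C$, write $\operatorname{mass}(\kappa)=\sum_z\kappa(z)$. Let $|z|$ be the number of ones in $z$. Arguments of complex numbers lie in $(-\pi,\pi]$.

**Definition 2 (admissible measure).** *Let $q\ge1$. We call $\kappa$ admissible if it is real and nonnegative, or if there is a real $\eta\ne0$ such that*

$$\operatorname{Im}\kappa(z)=\eta\,(-1)^{|z|}\ \text{ for all }z,\qquad\text{and}\qquad\sum_z|\arg\kappa(z)|<\pi. \tag{2}$$

**Lemma 3.** *Admissible measures have nonnegative real mass. Let $\kappa_1,\dots,\kappa_M$ be admissible on $\{0,1\}^q$. Let $g_1,\dots,g_q$ be complex functions of a matrix $Z\in\{0,1\}^{M\times q}$, where $|g_j|\le1$ and $g_j$ does not depend on column $j$. Then*

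$$\Big|\sum_Z\ \prod_{j=1}^q g_j(Z)\ \prod_{x=1}^M\kappa_x(Z_x)\Big|\ \le\ \prod_{x=1}^M\operatorname{mass}(\kappa_x).$$

*Proof.* Take an admissible $\kappa$. Write $z=(u,a)$, where $a$ is the last bit, and set

$$\nu(u)=\kappa(u,0)+\kappa(u,1).$$

We first show that $\nu\ge0$. This is clear if $\kappa\ge0$. Otherwise let $\theta_a=|\arg\kappa(u,a)|$. The two summands have opposite imaginary parts, and $\theta_0+\theta_1<\pi$, so

$$\nu(u)=|\eta|(\cot\theta_0+\cot\theta_1)=|\eta|\,\frac{\sin(\theta_0+\theta_1)}{\sin\theta_0\sin\theta_1}>0 .$$

This proves the claim about mass. It also proves the inequality for $q=1$, where $g_1$ is constant.

For $q\ge2$ and $a,b\in\{0,1\}$, define

$$\kappa^{ab}(u)=\kappa(u,a)\,\overline{\kappa(u,b)}\,/\,\nu(u).$$

If $\nu(u)=0$, then $\kappa(u,0)=\kappa(u,1)=0$, and we set $\kappa^{ab}(u)=0$.

All four of these measures are admissible on $\{0,1\}^{q-1}$. They are nonnegative if $a=b$ or $\kappa\ge0$. In the remaining case, $\kappa(u,0)$ and $\overline{\kappa(u,1)}$ both have imaginary part $\eta(-1)^{|u|}$, and their real parts sum to $\nu(u)$. Therefore

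$$\operatorname{Im}\kappa^{01}(u)=\eta(-1)^{|u|},\qquad|\arg\kappa^{01}(u)|=|\arg\kappa(u,0)|+|\arg\kappa(u,1)| .$$

The sum in (2) is thus unchanged. The same holds for $\kappa^{10}$, which is the conjugate of $\kappa^{01}$. Moreover,

$$\sum_{a,b}\operatorname{mass}(\kappa^{ab})=\sum_u\nu(u)=\operatorname{mass}(\kappa). \tag{3}$$

We now induct on $q$. Write $Z=(U,\mathbf a)$, where $\mathbf a$ is the last column, and put $G=\prod_{j<q}g_j$. Let $S$ be the sum to be bounded. Since $g_q$ depends only on $U$, Cauchy–Schwarz with weights $\prod_x\nu_x(U_x)$ gives

$$|S|^2\le\Big(\prod_x\operatorname{mass}(\kappa_x)\Big)\sum_{\mathbf a,\mathbf b}\ \sum_U G(U,\mathbf a)\overline{G(U,\mathbf b)}\ \prod_x\kappa_x^{a_xb_x}(U_x).$$

For fixed $\mathbf a,\mathbf b$, the function $g_j(U,\mathbf a)\overline{g_j(U,\mathbf b)}$ has modulus at most 1 and does not depend on column $j$ of $U$. By induction, the inner sum has modulus at most $\prod_x\operatorname{mass}(\kappa_x^{a_xb_x})$. By (3), these bounds sum over $\mathbf a,\mathbf b$ to $\prod_x\operatorname{mass}(\kappa_x)$. ∎

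Condition (2) is generous enough to let us perturb a point of zero mass in any complex direction. Let $\mathbf 1$ be the all-ones vector, and let $\sigma(z)=(-1)^{q-|z|}$.

**Lemma 4.** *Suppose $\beta(\mathbf 1)=0$ and $\beta(z)>0$ for all other $z\in\{0,1\}^q$. Put $H=\sum_{z\ne\mathbf 1}1/\beta(z)$. Then $\beta+s\sigma$ is admissible for every non-real $s$ with $|s|<1/(2H)$. It is nonnegative for real $s\in[0,1/(2H)]$.*

*Proof.* In both cases $|s|\le\beta(z)/2$ for all $z\ne\mathbf 1$, which gives the second claim.

For non-real $s$, the imaginary parts have the required form. Let $\varphi=|\arg s|\in(0,\pi)$. The point $\mathbf 1$ contributes $\varphi$ to the sum in (2). Any other $z$ has real part at least $\beta(z)/2$, so it contributes at most $2|s|\sin\varphi/\beta(z)$. The total is less than $\varphi+\sin\varphi\le\pi$. ∎

**Remark.** A $B$-bit protocol for $q$ players, each missing one column, has at most $2^B$ accepting transcripts. Their indicators have the product form in Lemma 3. With $\beta$ uniform off $\mathbf 1$ and $t=3/M$, Lemmas 2–4 show that disjointness on $M$ elements needs $B+1=\Omega(\sqrt M/2^q)$. This recovers the bound $\Omega(\sqrt M/(q2^q))$ of Sherstov [2014], without the factor $q$.

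### 3.2 HIDING ONE LEVEL

From now on $q=K+1$. We identify a function on the weights $\{0,\dots,N\}$ with a function on rows, by dividing its value at each weight equally among the rows of that weight.

For positive integers $w,h$ with $qh\le w\le N$, define the finite difference

$$\Delta_{w,h}=\sum_{d=0}^q(-1)^d\binom qd\,1_{w-dh},$$

where $1_u$ is a unit mass at weight $u$. It has total mass zero. Adding it introduces rows of weight $w$ and adjusts the frequencies of $q$ lighter weights.

**Lemma 5.** *Let $\mu$ be a probability distribution on weights, with $\mu(w)=0$ and $\mu(w-dh)>0$ for $1\le d\le q$. Put*

$$H=\sum_{d=1}^q\binom qd^2\Big/\mu(w-dh).$$

*For every algorithm with $K$ copies and budget $B$, and every $0\le t\le1/(4H)$,*

$$|A(\mu+t\Delta_{w,h})-A(\mu)|\le10(B+1)^2\,tH .$$

*Proof.* For $z\in\{0,1\}^q$ with $d$ zeros, set $\beta(z)=\mu(w-dh)/\binom qd$. Then $\beta$ satisfies the hypothesis of Lemma 4, with the same $H$.

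Consider a tuple $\omega=(S_0,S_1,\dots,S_q)$ of disjoint sets of columns, with $|S_0|=w-qh$ and $|S_j|=h$ for $j\ge1$. Let $\phi_\omega(z)$ be the row whose ones are in $S_0$ and in those $S_j$ with $z_j=1$. If $z$ has $d$ zeros and $\omega$ is uniformly random, then $\phi_\omega(z)$ is a uniformly random row of weight $w-dh$.

Let $\kappa_\omega$ be $\beta+s\sigma$ divided by the number of tuples. Summing the images of $\kappa_\omega$ under $\phi_\omega$ reproduces $\mu+s\Delta_{w,h}$ on the weights $w,w-h,\dots,w-qh$. For each row of any other weight, add an index $\omega$ for which $\phi_\omega$ is constantly that row, and $\kappa_\omega$ is nonnegative with the appropriate mass. Altogether,

$$\mu+s\Delta_{w,h}=\sum_\omega(\text{image of }\kappa_\omega\text{ under }\phi_\omega),\qquad\sum_\omega\operatorname{mass}(\kappa_\omega)=1 .$$

For non-real $s$ with $|s|<1/(2H)$, every $\kappa_\omega$ is admissible.

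Take $\lambda=\mu+s\Delta_{w,h}$ in Lemma 1, and expand the product over rows as a sum over $(\omega_1,\dots,\omega_M)$. In one term, row $x$ equals $\phi_{\omega_x}(Z_x)$. Every table entry is then a constant or a single bit of $Z$, so $P$ becomes a polynomial of degree at most $K<q$ in $Z$.

Each monomial of this polynomial misses some column of $Z$. Grouping the monomials by a missed column writes $\mathrm e(P)$ as a product $\prod_jg_j$ of the form in Lemma 3. The term therefore has modulus at most $\prod_x\operatorname{mass}(\kappa_{\omega_x})$. These bounds sum to 1.

Thus the polynomial $F(s)=A(\mu+s\Delta_{w,h})$ satisfies $|F(s)|\le2^B$ for these $s$. By continuity, it does so on the whole disc of radius $r=1/(2H)$. On $[0,r]$ it is a probability, by Lemma 4. Lemma 2 completes the proof. ∎

### 3.3 THE NUMBER OF COPIES

One application of Lemma 5 raises the largest weight by a factor $1+\Theta(1/q)$. We reach a factor $\alpha$ by applying it about $q\log\alpha$ times.

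**Theorem 1.** *Let $\alpha>1$, $K\ge1$, $q=K+1$, $L=\lceil q\log\alpha\rceil$ and $N\ge2\alpha q$. If an algorithm with $K$ copies and budget $B$ solves the $\alpha$-gap problem, then*

$$m<2q+\log\big(3(q+1)\big)+L\log\big(240\,L\,q^2(B+1)^2\big). \tag{4}$$

*This holds even if the algorithm is only required to accept with probability $5/8$ when $v^\star\ge\alpha\tau$.*

*Proof.* We use the threshold $\tau=q$, and call the weights $0,\dots,q$ *light*.

*The levels.* For $j=pq+i$ with $p\ge0$ and $1\le i\le q$, define

$$w_j=(q+i)2^p,\qquad h_j=2^p .$$

Since $1+i/q\ge2^{i/q}$, we have $w_j\ge q2^{j/q}$. Also $w_j\le q2^{p+1}$, where $p\le(j-1)/q$. Hence $\alpha q\le w_L\le2\alpha q\le N$.

The levels in the interval $(q2^{p'},q2^{p'+1}]$ are exactly the multiples of $2^{p'}$ in that interval. So every multiple of $h_j$ in $(q,w_j]$ is a level. It follows that, for $1\le d\le q$,

$$w_j-dh_j\ \text{ is light, or equals }w_{j'}\text{ for some }j'\le j-d. \tag{5}$$

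*The distributions.* Put

$$\delta=\frac1{240\,L\,q^2(B+1)^2},\qquad t_j=\frac{\delta^j}{(q+1)4^q}.$$

Let $\mu_0$ be uniform on the light weights, and let

$$\mu_j=\mu_{j-1}+t_j\,\Delta_{w_j,h_j}\qquad(1\le j\le L).$$

Over all steps, the mass of a light weight changes by at most $2^q\sum_jt_j\le1/(2(q+1))$.

The level $w_{j'}$ has mass zero before step $j'$, and mass $t_{j'}$ just after it. By (5) and $\binom qd\le q^d$, later steps change this mass by at most

$$\sum_{j>j'}t_j\,q^{\,j-j'}=t_{j'}\sum_{k\ge1}(q\delta)^k\le t_{j'}/2 .$$

So every $\mu_j$ is a probability distribution. It gives mass at least $1/(2(q+1))$ to each light weight, and at least $t_{j'}/2$ to each $w_{j'}$ with $j'\le j$.

*Each step is hidden.* Let $H_j$ be the quantity in Lemma 5 for $\mu_{j-1}$, $w_j$ and $h_j$. Split its terms according to (5). A term whose weight is not light has denominator at least $t_j\delta^{-d}/2$. Using $\sum_d\binom qd^2\le4^q$ for the other terms, we obtain

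$$t_jH_j\le2\sum_{d\ge1}(q^2\delta)^d+2(q+1)4^q\,t_j\le4q^2\delta+2\delta\le6q^2\delta .$$

This is less than $1/4$, so Lemma 5 applies and gives

$$|A(\mu_j)-A(\mu_{j-1})|\le60(B+1)^2q^2\delta=\frac1{4L}.$$

Consequently $A(\mu_L)-A(\mu_0)\le1/4$.

*The endpoints differ.* Under $\mu_0$ we always have $v^\star\le q$, so $A(\mu_0)\le1/3$.

Suppose that $Mt_L\ge3$. Under $\mu_L$, some row then has weight $w_L\ge\alpha q$ with probability at least $1-e^{-3}>0.95$. Hence

$$A(\mu_L)-A(\mu_0)>0.95\cdot\tfrac58-\tfrac13>\tfrac14,$$

a contradiction. Therefore $M<3/t_L$, which is (4). ∎

**Corollary 1.** *Suppose the budget is bounded by a fixed polynomial in $m$, and $m$ is large.*

*(a) For fixed $\alpha>1$ and $N\ge2\alpha m$, the $\alpha$-gap problem requires $K=\Omega(m/\log m)$.*

*(b) For $1<\alpha\le1+1/\log m$ and $N\ge4m$, it requires $K=\Omega(m)$.*

*(c) There is a constant $c>0$ such that, for $n\ge m$ and $1\le K\le m/10$, no algorithm with $K$ copies solves it for $\alpha=M^{c/(K\log m)}$.*

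*Proof.* We may assume $K<m$. In each case $N\ge2\alpha q$, and the last logarithm in (4) is $O(\log m)$.

In (a), $L=O(q)$, so (4) gives $m=O(q\log m)$. In (b), $L=O(1+q/\log m)$, so it gives $m=O(q+\log m)$. In (c), $L\le1+2cm/\log m$. The right side of (4) is then at most $m/5+O(cm)+O(\log m)$, which is below $m$ for small $c$. ∎

Part (c) shows that the exponent $1/K$ in (1) is optimal up to a factor $O(\log m)$, among all algorithms in our model.

### 3.4 THE NUMBER OF VARIABLES

Copies of $f$ need not have SUM variables of their own. A query might compute many table positions from a short configuration, for instance by hashing. This could keep the summation small even when the number of copies is large. We show that it cannot, by scattering the hard instance inside a much wider table.

**Theorem 2.** *Suppose an algorithm with budget $B$ solves the $\alpha$-gap problem using queries with $W$ copies and $V$ variables. Let $K\ge1$ and $q=K+1$ be such that $k=\lceil2\alpha q\rceil\le N$, and such that (4) is false with $B'=B+q(2B+6)$ in place of $B$. Then*

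$$V>q\log\frac N{4Wk}-2 .$$

*In particular, fix $\alpha>1$ and let $B$ and $W$ be polynomial in $m$. Then there is a constant $C$ such that $V=\Omega(mn/\log m)$ whenever $n\ge C\log m$.*

*Proof.* Suppose instead that $2^{V+2}(4Wk/N)^q\le1$. We build an algorithm for $M\times k$ tables that contradicts Theorem 1.

*The simulation.* Independently for each row, place its $k$ entries at uniformly random distinct positions among $N$ columns. Call these positions *live*, and fill the others with zeros. This preserves every marginal. Run the given algorithm on the wide table, and maintain a set of *exposed* live entries whose values are known.

Before answering a query, examine all paths of its rules that are consistent with the filled zeros and the exposed values. If one of them reads at least $q$ unexposed live entries, perform a *round*: expose the first $q$ such entries on that path, using $q$ queries of cost 1. Repeat until no such path remains. The query is now a query with $K$ copies to the narrow table, of no greater cost, so it can be answered.

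If $\rho=2B+6$ rounds have been performed in total, stop and reject. The simulation has budget $B+q\rho=B'$.

*Stopping is unlikely.* Fix the coins of the given algorithm. Describe a simulation that reaches $\rho$ rounds by the following data.

- The answers returned to the algorithm so far. There are fewer than $2^{B+1}$ possibilities.
- The order in which its queries and the rounds occurred. There are at most $2^{B+\rho}$ possibilities.
- For each round, the configuration, the $q$ steps of the path at which the new entries are read, their values on that path, and their true values. There are at most $2^V(4W)^q$ possibilities per round.

A description determines the exposed positions, without knowledge of which positions are live. To see this, replay each path up to its last listed step. An already exposed entry has its recorded true value, a listed step has its recorded path value, and every other entry read is a filled zero.

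Each valid description thus names $q\rho$ distinct positions. They are all live with probability at most $(k/N)^{q\rho}$. By a union bound, the simulation stops with probability at most

$$2^{2B+1}\Big(2^{V+1}(4Wk/N)^q\Big)^\rho\le2^{2B+1-\rho}=\tfrac1{32}.$$

The simulation therefore accepts with probability at least $\frac23-\frac1{32}>\frac58$ when $v^\star\ge\alpha\tau$, and with probability at most $\frac13$ when $v^\star\le\tau$. Since $k\ge2\alpha q$, Theorem 1 says that (4) holds with $B'$. This contradicts the choice of $K$.

For the last claim, take $q=\Theta(m/\log m)$ with a small enough constant. Then (4) is false with $B'$, and $4Wk$ is polynomial in $m$. For $n\ge C\log m$ we get $V>qn/2-2$. ∎

The augmented model uses $O(mn)$ variables for fixed $\alpha$, so this bound is also within a logarithmic factor of optimal.

## 4 SHARED MAX VARIABLES

In the augmented model, all replicates see the same MAP assignment. For queries with this property we obtain sharper results in both directions.

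### 4.1 SIGNED REPLICATES

Exactness allows two improvements over (1), each based on a familiar device. A Chebyshev polynomial separates values faster than a power of the same degree, as exploited by Alman *et al.* [2016]. Random signs estimate a sum of squares from unsquared sums [Alon *et al.*, 1999], which in effect doubles the number of replicates.

Let $T_K$ be the Chebyshev polynomial of degree $K$. We may assume $\tau\le N$. Define

$$Q(x)=\tau^K\,T_K\big(2v(x)/\tau-1\big).$$

This is an integer polynomial $\sum_{j\le K}a_jv(x)^j$.

---

**Algorithm 1** Signed Replication

**Require:** factor $\alpha$, threshold $\tau$, number of replicates $K$.

1. For $\ell=1,\dots,54$, independently draw 4-wise independent uniform signs $\epsilon_\ell(x)\in\{-1,1\}$.
2. Obtain $S_\ell=\sum_x\epsilon_\ell(x)Q(x)$ by a summation query.
3. Accept if and only if $\frac1{54}\sum_\ell S_\ell^2>\frac43M\tau^{2K}$.

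---

To implement Step 2, give the configuration $(x,y^1,\dots,y^K)$ the weight $\epsilon_\ell(x)\sum_ja_jN^j\prod_{k\le j}f(x,y^k)$. These weights sum to $N^KS_\ell$.

**Theorem 3.** *Algorithm 1 solves the $\alpha$-gap problem whenever*

$$K>\frac{m+3}{4\log(\sqrt\alpha+\sqrt{\alpha-1})}.$$

*It uses 54 shared queries with $K$ copies and $m+Kn$ variables, and has budget $O(m+Kn)$.*

*Proof.* Put $Y=\sum_xQ(x)^2$. Four-wise independence gives $\mathbb E S_\ell^2=Y$ and $\operatorname{Var}(S_\ell^2)\le2Y^2$. By Chebyshev's inequality, the average in Step 3 lies in $[\frac23Y,\frac43Y]$ with probability at least $2/3$.

If $v^\star\le\tau$, then $Y\le M\tau^{2K}$, because $|T_K|\le1$ on $[-1,1]$. If $v^\star\ge\alpha\tau$, then

$$Y/\tau^{2K}\ge T_K(2\alpha-1)^2\ge\tfrac14(\sqrt\alpha+\sqrt{\alpha-1})^{4K}>2M .$$

So the test is correct in both cases. The budget follows from $|Q(x)|\le(4N)^K$. ∎

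For $\alpha=2$, Algorithm 1 needs about $m/5$ replicates, where (1) needs $m$. For $\alpha=1+\varepsilon$ with $\varepsilon\le1$, it needs $O(m/\sqrt\varepsilon)$.

### 4.2 A MATCHING BOUND

For shared queries, the sum in Lemma 1 factors over the rows. This lets us hide a heavy row in a single step.

**Theorem 4.** *Let $\alpha>1$, $K\ge1$ and $N\ge\lceil\alpha K\rceil$. If an algorithm with budget $B$ solves the $\alpha$-gap problem using shared queries with $K$ copies, then*

$$K\ge\frac{m-3\log B-23}{2\log\big(2e(\alpha+1)\big)}.$$

*Proof.* Put $k=\lceil\alpha K\rceil$ and $\tau=K$. We use only the first $k$ columns, and identify rows with subsets of $[k]$.

For a polynomial $P$ of degree at most $K$ in one row, Möbius inversion gives

$$P([k])=\sum_{|U|\le K}\ \sum_{S\subseteq U}(-1)^{|U\setminus S|}P(S)=\sum_{|S|\le K}c_SP(S).$$

The $c_S$ are integers that do not depend on $P$. Taking $P$ constant shows $\sum_Sc_S=1$. Also

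$$\Lambda:=\sum_S|c_S|\le2^K\sum_{j\le K}\binom kj\le\big(2e(\alpha+1)\big)^K .$$

Let $\mu(S)=|c_S|/\Lambda$, which is supported on rows of weight at most $K$. Let $\lambda_s=(1-s)\mu+s\,1_{[k]}$.

Write $\mathbb E_\mu\,\mathrm e(P)=\gamma\zeta$, with $0\le\gamma\le1$ and $|\zeta|=1$. Since the $c_S$ are integers that sum to 1,

$$\mathrm e(P([k]))/\zeta=\prod_S\big(\mathrm e(P(S))/\zeta\big)^{c_S}.$$

All these numbers have modulus 1, so

$$|\mathrm e(P([k]))-\zeta|\le\Lambda\,\mathbb E_\mu|\mathrm e(P)-\zeta|\le\Lambda\sqrt{2(1-\gamma)} .$$

It follows that $|\mathrm e(P([k]))-\gamma\zeta|\le3\Lambda\sqrt{1-\gamma}$. For every complex $s$, therefore,

$$\Big|\sum_S\lambda_s(S)\,\mathrm e(P(S))\Big|\le\gamma+3\Lambda|s|\sqrt{1-\gamma}\le1+\tfrac94\Lambda^2|s|^2 .$$

By Lemma 1, $|A(\lambda_s)|\le2^B\exp(\frac94M\Lambda^2|s|^2)$. This is at most $2^{5B}$ on the disc of radius $r=\sqrt{B/M}/\Lambda$.

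If $r>1$ or $3/M>r/2$, then $M<36B\Lambda^2$. Otherwise we apply Lemma 2 with $5B$ in place of $B$, and with $t=3/M$. Under $\lambda_{3/M}$, a row of weight $k\ge\alpha\tau$ occurs with probability greater than $0.95$. Hence

$$\tfrac14<A(\lambda_{3/M})-A(\lambda_0)\le\frac{15(5B+1)^2}{Mr}\le\frac{540B^2\Lambda}{\sqrt{BM}} .$$

In every case $M<2^{23}B^3\Lambda^2$. Taking logarithms proves the theorem. ∎

For fixed $\alpha\ge2$, with $n\ge C\log m$ and a budget polynomial in $m$ that suffices for Algorithm 1, Theorems 3 and 4 give $K=\Theta(m/\log\alpha)$. Both denominators are $2\log\alpha+O(1)$. So for large factors, exact shared queries save a factor of two over the augmented model, and asymptotically no more.

## 5 CONCLUSION

We have shown that, within a polynomial budget, black-box reductions from approximate marginal MAP to summation must pay nearly the full price of replication. This remains true when the sums are exact, signed and chosen adaptively. A substantially smaller reduction has to use the internal structure of the model, as heuristic search and variational bounds do.

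Two gaps remain. For unrestricted queries and a fixed approximation factor, our lower bound is a factor $\log m$ below the upper bound; we close this gap only for shared queries. For a factor $1+\varepsilon$, we do not know whether the $1/\sqrt\varepsilon$ in Theorem 3 is necessary.

## References

Josh Alman, Timothy M. Chan, and Ryan Williams. Polynomial representations of threshold functions and algorithmic applications. In *FOCS*, 2016.

Noga Alon, Yossi Matias, and Mario Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1), 1999.

László Babai. Trading group theory for randomness. In *STOC*, 1985.

László Babai, Noam Nisan, and Mario Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45(2), 1992.

Ziv Bar-Yossef, T. S. Jayram, Ravi Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

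E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

Scott Diehl. Lower bounds for swapping Arthur and Merlin. In *APPROX-RANDOM*, 2007.

Arnaud Doucet, Simon J. Godsill, and Christian P. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 12(1), 2002.

Daniel J. Fremont, Markus N. Rabe, and Sanjit A. Seshia. Maximum model counting. In *AAAI*, 2017.

Johan Håstad and Mikael Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1, 1991.

Qi Lou, Rina Dechter, and Alexander Ihler. Finite-sample bounds for marginal MAP. In *UAI*, 2018.

Atul Mantri. Classical verification of quantum computation beyond the polynomial hierarchy. arXiv:2610.37635, 2026.

Noam Nisan and Mario Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

James Park. MAP complexity results and approximation methods. In *UAI*, 2002.

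Alexander A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1), 2003.

Alexander A. Sherstov. Communication lower bounds using directional derivatives. *Journal of the ACM*, 61(6), 2014.

Matthew Shorvon, Frederik Mallmann-Trenn, and David S. Watson. Probably approximately correct maximum a posteriori inference. arXiv:2601.16083, 2026.

Nikolay Vereshchagin. How much randomness is needed to convert MA protocols to AM protocols? ECCC Report TR22-060, 2022.

Thomas Watson. Quadratic simulations of Merlin–Arthur games. *ACM Transactions on Computation Theory*, 12(2), 2020.

Yexiang Xue, Zhiyuan Li, Stefano Ermon, Carla P. Gomes, and Bart Selman. Solving marginal MAP problems with NP oracles and parity constraints. In *NIPS*, 2016.
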